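\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dZ}[1]{\langle #1\rangle}

\begin{document}

\title{\textbf{Arithmetic limits to the control of two-phase\\ Stefan problems by proportional controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 1D two-phase Stefan problem in $(0,L)$, in the regime where neither phase disappears. It is known that two independent controls can locally drive the temperatures to zero and the interface to any position $\ell_T$. We ask whether the controls can be proportional: $d_lu(0,t)=k(t)$ and $d_rv(L,t)=\kappa k(t)$, where $d_l,d_r$ are the diffusion coefficients. The answer depends on the denominators $q_n$ of the continued fraction of $\rho=\sqrt{d_l/d_r}\,(L-\ell_T)/\ell_T$.

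For $\kappa=1$ we obtain a complete alternative. If $\rho$ is irrational and $\sum q_n^{-2}\log q_{n+1}<\infty$, local null controllability holds at every time. Otherwise the target cannot be reached from any other state, whatever the time and the size of the control. This can happen even though the linearized system is null controllable at every time. For arbitrary $\kappa\neq0$, the same condition remains sufficient, except at one position at most, and the target is unreachable if $\rho\ne1$ is rational or $\sum q_n^{-1}\log\log q_{n+1}=\infty$. The proofs combine a moment method with adapted weights and an exact identity in which the latent heat produces a term of fixed sign.
\end{abstract}

\tableofcontents

\section{Introduction}

When a slab is partly liquid and partly solid, heat diffuses in each phase and the jump of the heat flux moves the front between them. The resulting model is the two-phase Stefan problem. The two faces of the slab cannot always be actuated separately: they may, for instance, be immersed in the same bath. This paper studies what remains of controllability in that situation.

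Let $L,T,d_l,d_r>0$ and $\kappa\in\R\setminus\{0\}$ be given, together with $\ell_0\in(0,L)$, $u_0\in H_0^1(0,\ell_0)$ and $v_0\in H_0^1(\ell_0,L)$. We consider the system
\begin{equation}\label{stefan}
\left\{
\begin{array}{ll}
u_t-d_lu_{xx}=0 & \text{in } Q_l,\\[2pt]
v_t-d_rv_{xx}=0 & \text{in } Q_r,\\[2pt]
d_lu(0,t)=k(t),\quad d_rv(L,t)=\kappa k(t) & \text{on }(0,T),\\[2pt]
u(\ell(t),t)=v(\ell(t),t)=0 & \text{on }(0,T),\\[2pt]
-\ell'(t)=d_lu_x(\ell(t),t)-d_rv_x(\ell(t),t) & \text{on }(0,T),\\[2pt]
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0,\quad \ell(0)=\ell_0, &
\end{array}
\right.
\end{equation}
where $Q_l$ and $Q_r$ are the parts of $(0,L)\times(0,T)$ in which $x<\ell(t)$ and $x>\ell(t)$. The control is the scalar function $k$. The simplest case is $d_l=d_r$, $\kappa=1$, where both faces have the same temperature. We work with \emph{strong solutions}: $\ell\in H^1(0,T)$, $0<\ell<L$ in $[0,T]$, and the temperatures have one time derivative and two space derivatives in $L^2$; see Section~\ref{sec:reform}. No sign is imposed on $u$ or $v$. Given $\ell_T\in(0,L)$, the goal is
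\begin{equation}\label{target}
\ell(T)=\ell_T,\qquad u(\cdot,T)=0\ \text{ in }(0,\ell_T),\qquad v(\cdot,T)=0\ \text{ in }(\ell_T,L).
\end{equation}

Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza \cite{AFLS} proved that \eqref{target} can be achieved from nearby states with two independent controls, one for each phase. The controls may be distributed or act on the boundary, and no arithmetic condition on $\ell_T$ is needed. They also showed that the result fails if one distributed control is switched off and both phases persist. System \eqref{stefan} lies between these two situations, since both phases are actuated but only one function can be chosen.

Let us set
\[
a:=\frac{\ell_T}{\sqrt{d_l}},\qquad b:=\frac{L-\ell_T}{\sqrt{d_r}},\qquad \rho:=\frac ba,\qquad
\gamma:=\frac1{\ell_T}+\frac{\kappa}{L-\ell_T}.
\]
If $\rho$ is irrational, we denote by $p_n/q_n$ the convergents of its continued fraction and we put
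\[
\cB(\rho):=\sum_{n\ge0}\frac{\log q_{n+1}}{q_n^2},\qquad
\cP(\rho):=\sum_{n\ge2}\frac{\log\log q_{n+1}}{q_n}.
\]
If $\rho$ is rational, we put $\cB(\rho)=\cP(\rho)=\infty$. Our main result is the following alternative.

\begin{thm}\label{thm1}
Assume that $\kappa=1$. Let $\ell_T\in(0,L)$ and $T>0$.
\begin{enumerate}
\item[(i)] If $\cB(\rho)<\infty$, there exist $\delta,C>0$ such that, whenever
\[
\Pi_0:=\|u_0\|_{H_0^1(0,\ell_0)}+\|v_0\|_{H_0^1(\ell_0,L)}+|\ell_0-\ell_T|\le\delta,
\]
one can find $k\in C^1([0,T])$, with $k(0)=k(T)=0$ and $\|k\|_{C^1}\le C\Pi_0$, and a strong solution to \eqref{stefan} that satisfies \eqref{target}.
\item[(ii)] If $\cB(\rho)=\infty$, the only strong solution to \eqref{stefan} that satisfies \eqref{target} is the constant one: $u\equiv0$, $v\equiv0$, $\ell\equiv\ell_T$, $k\equiv0$.
\end{enumerate}
\end{thm}

In (ii), no smallness is required of the time, the data or the control. The obstruction cannot be avoided by choosing another proportion between the controls:

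\begin{thm}\label{thm2}
Let $\kappa\neq0$, $\ell_T\in(0,L)$ and $T>0$.
\begin{enumerate}
\item[(i)] If $\cB(\rho)<\infty$ and $\gamma\ne0$, the conclusion of Theorem~\ref{thm1}(i) holds.
\item[(ii)] If $\cP(\rho)=\infty$ and $\rho\neq1$, the conclusion of Theorem~\ref{thm1}(ii) holds.
\end{enumerate}
\end{thm}

For $\kappa=1$, we can also describe all the possible transfers between states of rest and show that linearization may give the wrong answer.

\begin{cor}\label{cor}
Assume that $\kappa=1$.
\begin{enumerate}
\item[(a)] Let $\ell_0\ne\ell_T$ be any two points of $(0,L)$. The state $(0,0,\ell_0)$ can be driven to $(0,0,\ell_T)$ in some finite time if and only if $\cB(\rho)<\infty$.
\item[(b)] There is a dense set of positions $\ell_T$ such that the linearization of \eqref{stefan} at $(0,0,\ell_T)$ is null controllable at every time, while no other state can be driven to $(0,0,\ell_T)$ by \eqref{stefan} at any time.
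\end{enumerate}
\end{cor}

\begin{remark}
If $\cB(\rho)=\infty$, then $\rho$ is rational or a Liouville number. On the other hand, the numbers satisfying $\log\log q_{n+1}\ge q_n$ infinitely often form a residual set. Hence, for each $\kappa\neq0$, the local controllability result of \cite{AFLS} survives for almost every $\ell_T$ and fails for a residual set of $\ell_T$. For example, if $d_l=d_r$ and $\kappa=1$, the interface can be moved from any state of rest and brought to rest at $L/\sqrt2$, but it can never be brought to rest at $L/2$ or $2L/3$. For $\kappa\ne1$, our necessary and sufficient conditions do not coincide; see Section~\ref{sec:open}.
\end{remark}

Let us place these results among earlier works. For one-phase Stefan problems, motion planning is studied in \cite{DPRM}, and controllability results are given in \cite{FLM,BFS,GM}. For two phases, besides \cite{AFLS}, we mention the stabilization by one boundary input in \cite{KK} and the control of the mushy region in \cite{Barbu}. To our knowledge, exact controllability with proportional controls has not been considered for this model.

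For \emph{linear} parabolic problems, the influence of Diophantine approximation is well known. It goes back to Dolecki \cite{Dol}. For two heat equations that share a boundary control, Ammar Khodja, Benabdallah, Gonz\'alez-Burgos and de Teresa \cite{ABGT} found a minimal time of null controllability, which can take any value in $[0,\infty]$. In the present notation, the quantity behind that time is $\limsup q_n^{-2}\log q_{n+1}$. Theorem~\ref{thm1} shows that the free boundary changes this picture in two ways: the upper limit is replaced by a sum, and the minimal time is either $0$ or $\infty$. The series $\cB$ is a variant of the one of Brjuno and Yoccoz \cite{Yoc}, in which $q_n$ appears instead of $q_n^2$. The series $\cP$ is that of P\'erez-Marco \cite{PM}. We use no result from holomorphic dynamics.

The proofs have to overcome the following difficulties.
\begin{itemize}
\item \emph{The cost of the linear controls.} The source term method of Liu, Takahashi and Tucsnak \cite{LTT} (see also \cite{Mar}) is normally applied with a cost bounded by $\exp(CT^{-\sigma})$. The condition $\cB(\rho)<\infty$ gives no such bound. We keep their idea of a fixed point in weighted spaces, but we build the weight from the small divisors and control each mode in its own time window.
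\item \emph{Large controls and large times.} Quadratic terms of fixed sign are known obstructions to small-time local controllability; see Beauchard and Marbach \cite{BM} and Coron, Koenig and Nguyen \cite{CKN}. In those works, the drift occurs in directions that the linearized system cannot control. Here there may be no such direction. We use infinitely many almost uncontrollable directions, just before the arrival time.
\item \emph{The loss of sign when $\kappa\ne1$.} A second quadratic term then appears, which has no sign. We prove that it is negligible outside a set of frequencies whose reciprocals are summable.
\end{itemize}

Section~\ref{sec:prelim} contains the preliminaries. The linearized system is controlled in Section~\ref{sec:linear}. The positive results are proved in Section~\ref{sec:positive} and the negative ones in Section~\ref{sec:negative}. Section~\ref{sec:comments} deals with distributed controls, a lower bound for the control time and open questions.

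\section{Preliminaries}\label{sec:prelim}

\subsection{Reformulation in a fixed domain}\label{sec:reform}

Let $I_l:=(0,\ell_T)$ and $I_r:=(\ell_T,L)$. Let $d$ be equal to $d_l$ in $I_l$ and to $d_r$ in $I_r$, and write $[f]:=f(\ell_T^+)-f(\ell_T^-)$. We introduce the hat function
\[
\psi(\xi):=\frac{\xi}{\ell_T}\ \text{ in }I_l,\qquad \psi(\xi):=\frac{L-\xi}{L-\ell_T}\ \text{ in }I_r .
\]
Put $y:=\ell-\ell_T$ and let $U(\xi,t)$ be the temperature ($u$ or $v$) at $x=\xi+y(t)\psi(\xi)$. Then \eqref{stefan} becomes
\begin{equation}\label{lin}
\left\{
\begin{array}{ll}
U_t-dU_{\xi\xi}=f_1 & \text{in }(I_l\cup I_r)\times(0,T),\\[2pt]
d_lU(0,\cdot)=k,\quad U(\ell_T,\cdot)=0,\quad d_rU(L,\cdot)=\kappa k & \text{on }(0,T),\\[2pt]
y'-[dU_\xi]=f_2 & \text{on }(0,T),\\[2pt]
U(\cdot,0)=U_0,\quad y(0)=y_0,&
\end{array}\right.
\end{equation}
where $U_0\in\mathcal V:=H_0^1(I_l)\times H_0^1(I_r)$ and $f=(f_1,f_2)$ is equal to
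\[
N(U,y):=\left(d\Big(\frac1{(1+y\psi')^{2}}-1\Big)U_{\xi\xi}+\frac{y'\psi}{1+y\psi'}\,U_\xi\ ,\ \
-\Big[\frac{y\psi'}{1+y\psi'}\,dU_\xi\Big]\right).
\]
The \emph{linearized system} is \eqref{lin} with $f=0$.

Let $\mathcal H^2:=H^2(I_l)\times H^2(I_r)$. A \emph{strong solution} to \eqref{stefan} is a solution such that
\[
\ell\in H^1(0,T),\qquad 0<\ell<L\ \text{ in }[0,T],\qquad U\in L^2(0,T;\mathcal H^2)\cap H^1(0,T;L^2(0,L)).
\]
In particular, $U\in C^0([0,T];H^1(0,L))$. This class does not depend on the reference point $\ell_T$.

For a continuous weight $\vartheta:[0,T)\to[1,\infty)$, let $\mathcal X_\vartheta$ be the Banach space defined by the norm
\[
\|(U,y)\|_\vartheta:=\|\vartheta U\|_{L^2(\mathcal H^2)}+\|\vartheta U_t\|_{L^2(L^2)}+\|\vartheta U\|_{L^\infty(H^1)}+\|\vartheta y\|_{L^\infty}+\|\vartheta y'\|_{L^2}.
\]
We denote by $\|f\|_2$ the norm in $L^2(0,T;L^2(0,L)\times\R)$. Each term of $N$ is one of the products $yU_{\xi\xi}$, $y'U_\xi$, $yU_\xi(\ell_T^\pm,\cdot)$, multiplied by a bounded coefficient that is Lipschitz in $y$ near $0$. Hence there are $r_0,C>0$ such that
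\begin{equation}\label{quad}
\|\vartheta^2(N(Y)-N(\tilde Y))\|_2\le Cr\|Y-\tilde Y\|_\vartheta
\qquad\text{if }\ \|Y\|_\vartheta,\|\tilde Y\|_\vartheta\le r\le r_0 .
\end{equation}
We take $r_0<\min(\ell_T,L-\ell_T)/2$.

Let $\mathcal A:=-d\,\partial_\xi^2$, with Dirichlet conditions at $0$, $\ell_T$ and $L$. This is a positive self-adjoint operator in $L^2(0,L)$. Let $\chi$ be affine in $I_l$ and in $I_r$, with $\chi(0)=1/d_l$, $\chi(\ell_T)=0$ and $\chi(L)=\kappa/d_r$. If $k\in H^1(0,T)$ and $k(0)=0$, then $V:=U-k\chi$ solves
\begin{equation}\label{lift}
V'+\mathcal AV=f_1-k'\chi,\qquad V(0)=U_0 .
\end{equation}
Thus, for given $f$, the usual energy estimates show that \eqref{lin} has a unique solution and that, with $\vartheta\equiv1$,
\begin{equation}\label{wp}
\|(U,y)\|_\vartheta\le C\big(\|U_0\|_{\mathcal V}+|y_0|+\|k\|_{H^1}+\|f\|_2\big).
\end{equation}

\subsection{A regularity property}

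\begin{lem}\label{lem:reg}
For any strong solution to \eqref{stefan} and any $t_1\in(0,T)$, the functions $u_x(\ell(t),t)$, $v_x(\ell(t),t)$ and $\ell'$ belong to $L^\infty(t_1,T)$.
\end{lem}

\begin{proof}
Since $\|v_x\|_{L^\infty}^4\le C\|v\|_{H^1}^2\|v\|_{H^2}^2$, and similarly for $u$, the functions $\|u_x(\cdot,t)\|_{L^\infty}$, $\|v_x(\cdot,t)\|_{L^\infty}$ and $\ell'$ belong to $L^4(0,T)$. For small $x>0$, the function $\tilde v(x,t):=v(\ell(t)+x,t)$ solves $\tilde v_t-d_r\tilde v_{xx}=\ell'\tilde v_x$, and $\tilde v(0,t)=0$. Let $\eta(x,t)$ be a smooth cut-off function, supported near $x=0$ and vanishing near $t=0$. Then $\eta\tilde v$ solves the Dirichlet problem for the heat equation in the half-line, with right hand side
\[
h=\eta\ell'\tilde v_x+(\eta_t-d_r\eta_{xx})\tilde v-2d_r\eta_x\tilde v_x .
\]
By odd reflection and Duhamel's formula,
\[
\|(\eta\tilde v)_x(\cdot,t)\|_{L^\infty}\le C\int_0^t(t-s)^{-1/2}\|h(\cdot,s)\|_{L^\infty}\,ds .
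\]
We have $\|h\|_{L^\infty_x}\in L^2_t$ and $t^{-1/2}\in L^{8/5}(0,T)$, so the left hand side is in $L^8(0,T)$. The same holds for $u$. Hence $\ell'$ is in $L^8$ away from $t=0$. For a cut-off function with smaller support, we now have $\|h\|_{L^\infty_x}\in L^4_t$. Since $t^{-1/2}\in L^{4/3}(0,T)$, the left hand side is then bounded.
\end{proof}

\subsection{Small divisors}

Let $\dZ{x}$ be the distance from $x$ to $\mathbb Z$, and let $\rho$ be irrational. We will use the following classical facts \cite{Khi}, valid for $n\geq 1$:
\begin{equation}\label{cf}
|q_n\rho-p_n|<\frac1{q_{n+1}},\qquad
\dZ{m\rho}\ge\frac1{2q_{n+1}}\ \text{ for }1\le m<q_{n+1},\qquad q_{n+2}\ge2q_n .
\end{equation}
The eigenvalues of $\mathcal A$ are $\alpha_m:=(m\pi/a)^2$ and $\beta_m:=(m\pi/b)^2$, $m\ge1$. Together with $0$, they form the set $\Lambda$ of zeros of the entire function
\[
S(\zeta):=\sin(a\sqrt\zeta)\sin(b\sqrt\zeta).
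\]
All these zeros are simple. We put
\[
\Omega(R):=\max\big\{\log^+(1/|S'(\lambda)|):\ \lambda\in\Lambda,\ \lambda\le R\big\}.
\]

\begin{lem}\label{lem:Omega}
If $\cB(\rho)<\infty$, then $\sum_{i\ge0}2^{-i}\Omega(2^i)<\infty$. If $q_n^{-2}\log q_{n+1}\to0$, then $\Omega(R)=o(R)$.
\end{lem}

\begin{proof}
We have $S'(0)=ab$ and
\[
|S'(\alpha_m)|=\frac{a\,|\sin(\pi m\rho)|}{2\sqrt{\alpha_m}}\ge\frac{a\dZ{m\rho}}{\sqrt{\alpha_m}},\qquad
|S'(\beta_m)|\ge\frac{b\dZ{m/\rho}}{\sqrt{\beta_m}} .
\]
If $\alpha_m\le R$, then $m\le a\sqrt R$. If $\beta_m\le R$, let $m'$ be the integer nearest to $m/\rho$. Either $m'=0$ and $\dZ{m/\rho}\ge1/\rho$, or $1\le m'\le2m/\rho\le a\sqrt R$ and $\dZ{m/\rho}\ge\dZ{m'\rho}/\rho$. Let $n(R)$ be the largest $n$ with $q_n\le a\sqrt R$. By \eqref{cf}, for large $R$,
\[
\Omega(R)\le C+\log R+\log q_{n(R)+1}.
\]
The second assertion follows. So does the first, because the sum of the $2^{-i}$ such that $n(2^i)=n$ is at most $2a^2/q_n^2$.
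\end{proof}

\section{Null controllability of a linearized system}\label{sec:linear}

In this section, $\rho$ is irrational and $\gamma\ne0$.

\subsection{A moment problem}

We follow the moment method of Fattorini and Russell \cite{FR}. For a solution to \eqref{lin}, we set
\[
X_{\alpha_m}:=\frac{\ell_T}{m\pi}\int_{I_l}U\sin(m\pi\psi)\,d\xi,\quad
X_{\beta_m}:=\frac{L-\ell_T}{\kappa m\pi}\int_{I_r}U\sin(m\pi\psi)\,d\xi,\quad
X_0:=\frac1\gamma\Big(y+\int_0^LU\psi\,d\xi\Big).
\]
Integration by parts gives
\begin{equation}\label{modes}
X_\lambda'+\lambda X_\lambda=k+f^\lambda\qquad\forall\lambda\in\Lambda,
\end{equation}
where $f^\lambda$ is defined like $X_\lambda$, with $(f_1,f_2)$ in place of $(U,y)$. These linear forms are uniformly bounded on $L^2(0,L)\times\R$, and they all vanish only at $0$. Therefore $(U(\cdot,T),y(T))=(0,0)$ if and only if
\begin{equation}\label{moments}
\int_0^Te^{\lambda t}k(t)\,dt=-c_\lambda\quad\forall\lambda\in\Lambda,\qquad\text{where }\ c_\lambda:=X_\lambda(0)+\int_0^Te^{\lambda t}f^\lambda(t)\,dt .
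\end{equation}

We obtain biorthogonal functions by applying a differential operator of infinite order to a Gevrey function, as in the flatness approach \cite{MRR}.

\begin{lem}\label{lem:bi}
There exists $C>0$ such that, for any $\lambda\in\Lambda$, $s\in\R$ and $h\in(0,1]$, there is $k_\lambda\in C^1(\R)$, supported in $[s-h,s]$, with
\[
\int e^{\lambda't}k_\lambda(t)\,dt=\delta_{\lambda\lambda'}\quad\forall\lambda'\in\Lambda,\qquad
\|k_\lambda\|_{C^1}\le\exp\big(\Omega(\lambda)+Ch^{-2}-\lambda(s-h)\big).
\]
\end{lem}

\begin{proof}
Write $S(\zeta)/(\zeta-\lambda)=\sum_jr_j\zeta^j$. This entire function is bounded by $C\exp((a+b)|\zeta|^{1/2})$, uniformly in $\lambda$; for $|\zeta-\lambda|<1$, use the maximum principle. Cauchy's estimates on $|\zeta|=j^2$ give $|r_j|\le C^{j+1}(j!)^{-2}$.

Fix $\eta\ge0$, supported in $[-1,0]$, with $\int\eta=1$ and $\|\eta^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$. Put $\eta_h(t):=h^{-1}\eta((t-s)/h)$ and
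\[
k_\lambda:=\Big(S'(\lambda)\int e^{\lambda t}\eta_h\,dt\Big)^{-1}\sum_{j\ge0}(-1)^jr_j\,\eta_h^{(j)} .
\]
The series converges in $C^1$, with norm at most $Ch^{-2}\sum_j(C/h)^j(j!)^{-1/2}\le\exp(C'h^{-2})$. Moreover, $\int e^{\lambda t}\eta_h\,dt\ge e^{\lambda(s-h)}$. The moments are computed by integrating each term by parts.
\end{proof}

\begin{remark}\label{rmk:linear}
If $q_n^{-2}\log q_{n+1}\to0$, the linearized system is null controllable at every time $T$, in agreement with \cite{ABGT}. Indeed, take $s=T$ and $h=\min(1,T/2)$. Since $\Omega(\lambda)=o(\lambda)$, the series $k=-\sum_\lambda X_\lambda(0)k_\lambda$ converges in $C^1$ and solves \eqref{moments}.
\end{remark}

\subsection{Null controllability with a source term}

Assume now that $\cB(\rho)<\infty$. By Lemma~\ref{lem:Omega}, the numbers
\[
T_i:=2^{-i/4}+2^{2-i}\,\Omega(2^{i+2})
\]
are summable. Put $t_i:=T-\sum_{j\ge i}T_j$ and fix $i_0\geq 0$ such that $t_{i_0}>0$. Let $\phi:[0,T)\to[0,\infty)$ be the continuous convex function given by
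\[
\phi=0\ \text{ in }[0,t_{i_0}],\qquad \phi'=2^i\ \text{ in }(t_i,t_{i+1})\ \text{ for } i\ge i_0,
\]
and let $\vartheta:=e^{3\phi/4}$. For $i>i_0$, we have $\phi\ge2^{i-1}T_{i-1}\ge2^{3(i-1)/4}$ in $(t_i,t_{i+1})$. Consequently,
\begin{equation}\label{weight}
0\le\vartheta'\le Ce^{\phi}.
\end{equation}

\begin{prop}\label{prop:source}
Assume that $\cB(\rho)<\infty$ and $\gamma\neq0$. Let $(U_0,y_0,f)$ satisfy
\[
\Pi:=\|U_0\|_{\mathcal V}+|y_0|+\|\vartheta^2f\|_2<\infty .
\]
There exists $k\in C^1([0,T])$, depending linearly on $(U_0,y_0,f)$ and vanishing at $0$ and $T$, such that the solution to \eqref{lin} satisfies $(U(\cdot,T),y(T))=(0,0)$ and
\[
\|k\|_{C^1}+\|(U,y)\|_\vartheta\le C\,\Pi .
\]
\end{prop}

\begin{proof}
\emph{Step 1: the control.} Let $i\ge i_0$ and $\lambda\in\Lambda\cap[2^{i+1},2^{i+2})$. The concave function $\lambda t-\phi(t)$ attains its maximum $\phi^*(\lambda)$ at $t_{i+2}$, and its slope is at least $2^i$ in $(0,t_{i+1})$. To the left of the midpoint of $(t_i,t_{i+1})$, we thus have $\lambda t-\phi(t)\le\phi^*(\lambda)-2^{i-1}T_i$. To the right of this point, we have $\phi(t)\ge2^{i-1}T_i$. In both cases, $\lambda t-\frac32\phi(t)\le\phi^*(\lambda)-2^{i-2}T_i$. Hence
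\[
|c_\lambda|\le C\,\Pi\exp\Big(\phi^*(\lambda)-\tfrac14\,2^{3i/4}-\Omega(2^{i+2})\Big).
\]
Let $k_\lambda$ be given by Lemma~\ref{lem:bi}, with $s=t_{i+2}$ and $h=2^{-(i+1)/3}\le T_{i+1}$. On its support, $\phi\le\phi(t_{i+2})=\lambda s-\phi^*(\lambda)$. Since $Ch^{-2}+\lambda h\le C2^{2i/3}$, we get
\begin{equation}\label{block}
|c_\lambda|\,\sup_t\,e^{\phi}\big(|k_\lambda|+|k_\lambda'|\big)\le C\,\Pi\exp\Big(C2^{2i/3}-\tfrac14\,2^{3i/4}\Big).
\end{equation}
For each $i$, there are $O(2^{i/2})$ such values of $\lambda$. For the finitely many $\lambda<2^{i_0+1}$, we have $|c_\lambda|\le C\Pi$ and we take $s=h=\min(1,t_{i_0})$. Then $k:=-\sum_\lambda c_\lambda k_\lambda$ converges in $C^1$, vanishes at $0$ and $T$, solves \eqref{moments} and satisfies $e^\phi(|k|+|k'|)\le C\Pi$.

\emph{Step 2: decay of the state.} We use an argument with a convex weight, in the spirit of Agmon and Nirenberg \cite{AN}. Let $V$ be as in \eqref{lift} and let $G:=f_1-k'\chi$. Then $V(T)=0$ and $\|e^\phi G\|_{L^2(L^2)}\le C\Pi$. Denote by $V_\lambda$ and $G_\lambda$ the coefficients in an orthonormal eigenbasis of $\mathcal A$. The convex function $\phi_\lambda(t):=\phi(t)-\lambda t$ has a minimum point $s_\lambda\in[0,T)$, and
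\[
e^{\phi(t)}V_\lambda(t)=
\begin{cases}
\displaystyle e^{\phi_\lambda(t)}V_\lambda(0)+\int_0^te^{\phi_\lambda(t)-\phi_\lambda(s)}\,e^{\phi(s)}G_\lambda(s)\,ds& \text{for }t\le s_\lambda,\\[8pt]
\displaystyle -\int_t^Te^{\phi_\lambda(t)-\phi_\lambda(s)}\,e^{\phi(s)}G_\lambda(s)\,ds& \text{for }t\ge s_\lambda .
\end{cases}
\]
All the exponentials that involve $\phi_\lambda$ are at most $1$. Squaring and summing over $\lambda$, we find
\[
e^{\phi(t)}\|V(t)\|_{L^2}\le\|U_0\|_{L^2}+\sqrt T\,\|e^\phi G\|_{L^2(L^2)}\le C\Pi .
\]

\emph{Step 3: regularity.} We have $(\vartheta V)'+\mathcal A(\vartheta V)=\vartheta G+\vartheta'V$. By \eqref{weight} and Step 2, both terms on the right are bounded by $C\Pi$ in $L^2(L^2)$. The energy estimates in $(0,T')$, with $T'\uparrow T$, give the required bounds for $V$, and thus for $U$. The equation for $y$ then gives $\|\vartheta y'\|_{L^2}\le C\Pi$. Finally, $\vartheta(t)|y(t)|\le\int_t^T\vartheta|y'|\,ds$, since $y(T)=0$ and $\vartheta$ is nondecreasing.
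\end{proof}

\section{Controllability of the two-phase Stefan problem}\label{sec:positive}

\subsection{A fixed-point argument}

Let us prove Theorem~\ref{thm2}(i). It contains Theorem~\ref{thm1}(i), because $\gamma>0$ when $\kappa=1$.

For small $\delta$, we have $\|U_0\|_{\mathcal V}+|y_0|\le C\Pi_0$. Given $Y\in\mathcal X_\vartheta$ with $\|Y\|_\vartheta\le r\le r_0$, let $\mathcal T(Y)$ be the state furnished by Proposition~\ref{prop:source} for the data $(U_0,y_0,N(Y))$. By \eqref{quad} and linearity, in this ball we have
\[
\|\mathcal T(Y)\|_\vartheta\le C_1(\Pi_0+r^2),\qquad
\|\mathcal T(Y)-\mathcal T(\tilde Y)\|_\vartheta\le C_1r\|Y-\tilde Y\|_\vartheta .
\]
Take $r=2C_1\Pi_0$, and $\delta$ so small that $r\le r_0$ and $C_1r\le1/2$. Then $\mathcal T$ is a contraction of the ball. Its fixed point is a strong solution to \eqref{stefan} that satisfies \eqref{target}, and the corresponding control satisfies $\|k\|_{C^1}\le C\Pi_0$. \qed

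\subsection{Transfers between distant states of rest}\label{sec:far}

We now prove the ``if'' part of Corollary~\ref{cor}(a). By Theorem~\ref{thm1}(i), it suffices to bring the state arbitrarily close to the target. Suppose that $\ell_0<\ell_T$; in the other case, change the sign of the control below. Fix a compact interval $I\subset(0,L)$ that contains $[\ell_0,\ell_T]$ in its interior, and $\eta\in C_c^\infty(0,1)$ with $\int\eta=1$. We use the control $k(t)=\varepsilon\eta(t-n)$ in each interval $[n,n+1]$.

Let $\theta$ be the temperature in $(0,L)$ and let $\psi_n$ be the hat function with vertex at $\ell(n)$. Put
\[
e_n^2:=d_l\|u_x(\cdot,n)\|_{L^2}^2+d_r\|v_x(\cdot,n)\|_{L^2}^2,\qquad
m_n:=\ell(n)+\int_0^L\theta(\cdot,n)\,\psi_n\,dx .
\]
Suppose that $\ell(n)\in I$ and $e_n\le M\varepsilon$, with $M$ to be chosen. We apply Section~\ref{sec:reform} in $[n,n+1]$, with $\ell(n)$ as reference point and $\vartheta\equiv1$. The constants are uniform for $\ell(n)\in I$. By \eqref{quad}, \eqref{wp} and the contraction principle, for small $\varepsilon$ the solution exists up to time $n+1$. It has size $O_M(\varepsilon)$ and differs from the solution of the linearized system by $O_M(\varepsilon^2)$. From \eqref{lift}, and from \eqref{modes} with $\lambda=0$ and $\gamma\ge1/L$, we obtain
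\[
e_{n+1}\le\nu e_n+C_0\varepsilon+O_M(\varepsilon^2),\qquad m_{n+1}-m_n\ge\varepsilon/L-O_M(\varepsilon^2),
\]
where $\nu:=\exp(-\pi^2\min(d_l,d_r)/L^2)<1$ and $C_0$ is independent of $M$.

Take $M=(C_0+1)/(1-\nu)$ and $\varepsilon$ small. Then $e_{n+1}\le M\varepsilon$ and $m_{n+1}\ge m_n+\varepsilon/(2L)$. Moreover, $m_n-\ell(n)$ and $\ell(n+1)-\ell(n)$ are $O(\varepsilon)$. Hence $\ell(n)$ stays in $I$ until, after finitely many steps, $\ell(n)\ge\ell_T$ for the first time. At that time the state is at distance $O(\varepsilon)$ from the target. \qed

\section{Lack of controllability}\label{sec:negative}

\subsection{An identity that does not contain the control}\label{sec:identity}

Let $(u,v,\ell)$ be a strong solution to \eqref{stefan}. We keep the notation $y=\ell-\ell_T$ and set
\[
g(t):=d_rv_x(\ell(t),t),\qquad A(t):=a+\frac{y(t)}{\sqrt{d_l}},\qquad B(t):=b-\frac{y(t)}{\sqrt{d_r}} .
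\]
We fold one phase onto the other. For $s>0$, let
\[
w(s,t):=\kappa d_l\,u(\sqrt{d_l}\,s,t)\,1_{\{s<A(t)\}}-d_r\,v(L-\sqrt{d_r}\,s,t)\,1_{\{s<B(t)\}} .
\]
Each of these two terms solves $w_t=w_{ss}$ in its own domain, and $w(0,t)=0$ for every control. Since $d_lu_x(\ell(t),t)=g-y'$, two integrations by parts give, for all $z\in\mathbb C$,
\[
\Big(\frac d{dt}+z^2\Big)\int_0^\infty w\sin(zs)\,ds=\kappa\sqrt{d_l}\,(g-y')\sin(zA)+\sqrt{d_r}\,g\sin(zB).
\]
The term with $y'$, which comes from the latent heat, is an exact derivative. Therefore the function
\[
W_z(t):=\int_0^\infty w(s,t)\sin(zs)\,ds+\kappa d_l\int_a^{A(t)}\sin(zs)\,ds
\]
satisfies
\begin{equation}\label{identity}
W_z'+z^2W_z=F_z:=\kappa d_l\,z^2\int_a^{A}\sin(zs)\,ds+g\,D(z,y),
\end{equation}
where
\[
D(z,y):=\kappa\sqrt{d_l}\,\sin\Big(za+\frac{zy}{\sqrt{d_l}}\Big)+\sqrt{d_r}\,\sin\Big(zb-\frac{zy}{\sqrt{d_r}}\Big).
\]
Note that $W_z(t)$ is bounded uniformly in $z\in\R$ and $t$.

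\emph{Until the end of Section~\ref{sec:general}, we fix a time $t_*\in(0,T]$ such that $y(t_*)=0$ and $w(\cdot,t_*)=0$, and we take it as the origin of time.} Thus $W_z(0)=0$ for all $z$. Let $\tau\in(0,1]$ be such that $2\tau<t_*$ and $|y|\le1$ in $J:=[-\tau,0]$. By Lemma~\ref{lem:reg}, $g$ is bounded and $y$ is Lipschitz in $[-2\tau,0]$. From now on, constants may depend on the solution and on $\tau$. We set
\[
E(\lambda):=\int_Je^{\lambda t}\,y(t)^2\,dt .
\]

For suitable frequencies $\mu$, the first term of $F_\mu$ is close to $\kappa\mu^3y^2/2$, but only while $\mu|y|$ is small. The next lemma shows that the remaining times can be discarded.

\begin{lem}\label{lem:stop}
Assume that $y\not\equiv0$ in $J$. There exists $\mu_0$ with the following property. If $\mu\ge\mu_0$, $r\in L^1(J)$ is nonnegative and
\[
\kappa^{-1}F_\mu\ge\tfrac14\,\mu^3y^2-r\qquad\text{a.e. in }\ \{t\in J:\ \mu|y(t)|\le\sqrt{d_l}\},
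\]
then $\mu^3E(\mu^2)\le16\int_Je^{\mu^2t}r\,dt$.
\end{lem}

\begin{proof}
For large $\mu$, there is a largest $\sigma\in J$ such that $\mu|y(\sigma)|=\sqrt{d_l}$. Put $E_0:=\int_\sigma^0e^{\mu^2t}y^2\,dt$. Since $y$ is Lipschitz and $y(0)=0$, there is $c>0$, independent of $\mu$, such that $\sigma+2c/\mu\le0$ and $\mu|y|\ge\sqrt{d_l}/2$ in $[\sigma,\sigma+2c/\mu]$. Integrating over the second half of this interval, we get
\[
E_0\ge\frac{c\,d_l}{4\mu^3}\,e^{c\mu}\,e^{\mu^2\sigma}\ge e^{\mu^2\sigma}
\]
for large $\mu$. In particular, $E(\mu^2)\le E_0+e^{\mu^2\sigma}\le2E_0$. By \eqref{identity},
\[
\frac{\mu^3}4E_0-\int_Je^{\mu^2t}r\,dt\le\frac1\kappa\int_\sigma^0e^{\mu^2t}F_\mu\,dt=-\frac1\kappa\,e^{\mu^2\sigma}W_\mu(\sigma)\le CE_0 .
\]
The result follows when $\mu^3\ge8C$.
\end{proof}

\subsection{The case $\kappa=1$}

\begin{prop}\label{prop:B}
Assume that $\kappa=1$ and $\cB(\rho)=\infty$. If $\tau$ is small enough, then $y\equiv0$ in $J$.
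\end{prop}

\begin{proof}
\emph{Step 1: choice of the frequencies.} Let $p,q$ be positive integers such that $\varepsilon:=|q\rho-p|$ is small. The numbers $\mu_l:=2\pi q/a$ and $\mu_r:=2\pi p/b$ differ by $2\pi\varepsilon/b$. The values
\[
D(\mu_l,0)=\sqrt{d_r}\sin(b(\mu_l-\mu_r)),\qquad D(\mu_r,0)=\sqrt{d_l}\sin(a(\mu_r-\mu_l))
\]
vanish or have opposite signs. Hence $D(\mu,0)=0$ for some $\mu$ between $\mu_l$ and $\mu_r$. The angles $\theta_l:=a(\mu-\mu_l)$ and $\theta_r:=b(\mu-\mu_r)$ are $O(\varepsilon)$. Since $\kappa=1$,
\[
|\partial_yD(\mu,y)|=\mu\,\Big|\cos\Big(\theta_l+\frac{\mu y}{\sqrt{d_l}}\Big)-\cos\Big(\theta_r-\frac{\mu y}{\sqrt{d_r}}\Big)\Big|\le C_*\,\mu\,(\varepsilon^2+\mu^2y^2),
\]
where $C_*$ depends only on $d_l$, $d_r$ and $\rho$. Thus $|D(\mu,y)|\le C_*(\mu\varepsilon^2|y|+\mu^3|y|^3)$. We fix $\tau$ so small that $C_*|gy|\le1/12$ a.e.\ in $J$, and we assume that $y\not\equiv0$ in $J$.

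\emph{Step 2: an inequality between two scales.} If $x:=\mu y/\sqrt{d_l}$ satisfies $|x|\le1$, then
\[
d_l\mu^2\int_a^A\sin(\mu s)\,ds=d_l\mu\int_0^x\sin(\theta_l+s)\,ds\ge d_l\mu\big(1-\cos x-|\theta_lx|\big)\ge\tfrac13\mu^3y^2-C\mu\varepsilon|y| .
\]
Therefore Lemma~\ref{lem:stop} applies with $r=C\mu\varepsilon|y|$. By the Cauchy--Schwarz inequality, for large $q$,
\begin{equation}\label{doubling}
E(\mu^2)\le C\mu^{-2}\varepsilon\int_Je^{\mu^2t}|y|\,dt\le\varepsilon\,E(2\mu^2)^{1/2}.
\end{equation}

\emph{Step 3: summation.} If $\rho$ is rational, we can take $q$ large and $\varepsilon=0$, which contradicts $E>0$. Let $\rho$ be irrational. The measure $y^2dt$ has mass at most $1$ on $J$. Hence $\Theta(\lambda):=\lambda^{-1}\log E(\lambda)$ is nonpositive and, by H\"older's inequality, nondecreasing in $(0,\infty)$. Let $\lambda_n$ be the value of $\mu^2$ for $(p,q)=(p_n,q_n)$, so that $\lambda_n\sim4\pi^2q_n^2/a^2$. By \eqref{cf} and \eqref{doubling}, there is $n_0$ such that
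\[
\frac{\log q_{n+1}}{\lambda_n}\le\Theta(2\lambda_n)-\Theta(\lambda_n)\le\Theta(\lambda_{n+2})-\Theta(\lambda_n)\qquad\forall n\ge n_0 .
\]
The sum of the right hand sides is at most $-2\Theta(\lambda_{n_0})$. Hence $\cB(\rho)<\infty$, a contradiction.
\end{proof}

\subsection{The case of arbitrary $\kappa$}\label{sec:general}

When $\kappa\ne1$, the term $gD(\mu,y)$ is of order $\mu|gy|$, and we must compare $g$ with $y$. In this subsection we assume that $\rho>1$. We fix $a<a_1<b_1<b$ and take $\tau$ so small that $A\le a_1$ and $b_1\le B\le2b$ in $[-2\tau,0]$. For $f=y$ or $f=g$, we set
\[
M_f(\lambda):=\int_Je^{\lambda t}|f|\,dt,\qquad\text{and also}\qquad \Sigma(\lambda):=\operatorname*{ess\,sup}_{t\in J}\,e^{\lambda t}|g(t)| .
\]

\begin{lem}\label{lem:flux}
If $y\not\equiv0$ in $J$, then, for all large $\lambda$,
\[
\Sigma(\lambda)\le C\lambda^{3/2}M_y(\lambda)+C\lambda^{1/2}M_g(\lambda).
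\]
\end{lem}

\begin{proof}
\emph{Step 1: a representation of $g$.} Let $t_0\in J$ be such that $v(\cdot,t_0)\in H^2$; this holds for a.e.\ $t_0$. Put $B_0:=B(t_0)$ and $z_n:=n\pi/B_0$ for $n\ge1$. The numbers $2W_{z_n}(t_0)/B_0$ are the sine coefficients in $(0,B_0)$ of
\[
w(\cdot,t_0)+\kappa d_l\big(1_{(0,A(t_0))}-1_{(0,a)}\big).
\]
This function is bounded and is $C^1$ near $B_0$. At $B_0$, it vanishes and has derivative $\sqrt{d_r}\,g(t_0)$. Applying the Dirichlet heat semigroup and differentiating at $B_0$, we get
\begin{equation}\label{repr}
\sqrt{d_r}\,g(t_0)=\lim_{\varepsilon\downarrow0}\frac2{B_0}\sum_{n\ge1}(-1)^nz_ne^{-\varepsilon z_n^2}\,W_{z_n}(t_0).
\end{equation}
We integrate \eqref{identity} backward for the low modes and forward for the high ones:
\begin{equation}\label{dich}
W_{z_n}(t_0)=
\begin{cases}
\displaystyle-\int_{t_0}^0e^{-z_n^2(t_0-t)}F_{z_n}\,dt&\text{if }z_n^2\le\lambda,\\[8pt]
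\displaystyle e^{-z_n^2(t_0+2\tau)}W_{z_n}(-2\tau)+\int_{-2\tau}^{t_0}e^{-z_n^2(t_0-t)}F_{z_n}\,dt&\text{if }z_n^2>\lambda .
\end{cases}
\end{equation}

\emph{Step 2: two kernel estimates.} Let $\lambda\ge1$, $0<\varepsilon\le1$ and $0<|h|\le2\tau$. Put $c_n:=\exp((\lambda-z_n^2)h-\varepsilon z_n^2)$. Let $\sum'$ denote the sum over $z_n^2>\lambda$ if $h>0$, and over $z_n^2\le\lambda$ if $h<0$. We claim that, uniformly in all the parameters,
\begin{align}
\Big|{\sum}'(-1)^nz_n^j\,c_n\sin(z_ns)\Big|&\le C\lambda^{j/2}\qquad\text{for }j=1,3\text{ and }0\le s\le a_1,\label{K1}\\
{\sum}'z_nc_n\min(1,z_n|h|)&\le C\big(\lambda^{1/2}+|h|^{-1/2}\big).\label{K2}
\end{align}

The partial sums of $(-1)^n\sin(z_ns)$ are bounded, because $s/B_0\le a_1/b_1<1$. The sequence $z_n^jc_n$ changes monotonicity at most once. By Abel summation, the sum of the terms in \eqref{K1} over any interval of integers is thus at most $C\max z_n^jc_n$ in absolute value, the maximum being taken over that interval. This gives \eqref{K1} if $h<0$, since then $c_n\le1$ in $\sum'$. It also does if $h\ge1/\lambda$, since then $c_n\le\exp(1-z_n^2/\lambda)$.

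If $0<h<1/\lambda$, the same argument bounds the sum over $z_n^2\le\lambda$ by $C\lambda^{j/2}$. The sum over all $n\geq1$ equals $\pm\frac12B_0e^{\lambda h}\,\partial_x^j\Gamma(B_0,s,h+\varepsilon)$, where $\Gamma(x,s,t)$ is the Dirichlet heat kernel of $(0,B_0)$. By the method of images, this is bounded, since $B_0-s\ge b_1-a_1$. This proves \eqref{K1}.

In \eqref{K2}, we have $c_n\le\exp(-|z_n^2-\lambda||h|)$. Since $|z_n^2-\lambda|\ge\sqrt\lambda\,|z_n-\sqrt\lambda|$, the terms with $z_n\le2\sqrt\lambda$ contribute at most
\[
C\sqrt\lambda\,\min(1,\sqrt\lambda|h|)\Big(1+\frac1{\sqrt\lambda|h|}\Big)\le2C\sqrt\lambda .
\]
The other terms contribute at most $|h|\sum_nz_n^2e^{-3z_n^2|h|/4}\le C|h|^{-1/2}$.

\emph{Step 3: conclusion.} We insert \eqref{dich} into \eqref{repr}, multiply by $e^{\lambda t_0}$ and put $h=t_0-t$. The first term of $F_{z_n}$ is estimated by \eqref{K1} with $j=3$, and the term $g\sin(z_nA)$ by \eqref{K1} with $j=1$. For the term $g\sin(z_nB)$, we use \eqref{K2} and
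\[
|\sin(z_nB(t))|=|\sin(z_n(B(t)-B_0))|\le C\min(1,z_n|h|).
\]
For the term $W_{z_n}(-2\tau)$, we use \eqref{K2} with $h=t_0+2\tau\ge\tau$. The result is
\[
e^{\lambda t_0}|g(t_0)|\le C\int_{-2\tau}^0e^{\lambda t}\Big(\lambda^{3/2}|y|+\big(\lambda^{1/2}+|t-t_0|^{-1/2}\big)|g|\Big)dt+C\lambda^{1/2}e^{-2\lambda\tau}.
\]
The last term and the integral over $(-2\tau,-\tau)$ are $O(\lambda^{3/2}e^{-\lambda\tau})$, and $e^{-\lambda\tau}\le CM_y(\lambda)$. Splitting the integral at $|t-t_0|=1/\lambda$, we also find
\[
\int_J|t-t_0|^{-1/2}e^{\lambda t}|g|\,dt\le\lambda^{1/2}M_g(\lambda)+4\lambda^{-1/2}\,\Sigma(\lambda).
\]
We take the supremum in $t_0$ and absorb the last term for large $\lambda$.
\end{proof}

The next lemma uses a general fact. For most large $\lambda$, the measure $e^{\lambda t}|f|\,dt$ has half of its mass in an interval much shorter than $\lambda^{-1/2}$. We write $\mu_m:=2\pi m/a$ for $m\ge1$.

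\begin{lem}\label{lem:good}
Assume that $y\not\equiv0$ in $J$ and let $\varepsilon>0$. There is a set $\mathcal E$ of positive integers, with $\sum_{m\in\mathcal E}1/m<\infty$, such that
\[
\int_Je^{\mu_m^2t}|gy|\,dt\le\varepsilon\,\mu_m^2\,E(\mu_m^2)\qquad\forall m\notin\mathcal E .
\]
\end{lem}

\begin{proof}
We can assume that $g\not\equiv0$ in $J$. The functions $\log M_y$ and $\log M_g$ are smooth and convex in $\R$, with derivatives in $[-\tau,0]$. Hence their sum $\Psi$ satisfies $\int_\R\Psi''\le2\tau$. Let $K>0$ be large, and put $\lambda_m:=\mu_m^2/2$ and $R_m:=K\lambda_m^{1/2}$. Let $\mathcal E$ be the set of integers $m$ such that
\[
\int_{\lambda_m-R_m}^{\lambda_m+R_m}\Psi''(\lambda)\,d\lambda>\frac1{R_m}.
\]
These intervals have bounded overlap and $R_m$ is proportional to $m$. Therefore $\sum_{m\in\mathcal E}1/m<\infty$. We add to $\mathcal E$ the finitely many $m$ for which Lemma~\ref{lem:flux} does not apply to $\lambda_m$.

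Let $m\notin\mathcal E$ and drop the index $m$. For $f=y$ or $f=g$, the second difference of $\log M_f$ at $\lambda$, with step $R$, is at most $1$. In terms of the probability measure $d\nu=e^{\lambda t}|f|\,dt/M_f(\lambda)$ on $J$, this reads
\[
\iint\cosh(R(t-t'))\,d\nu(t)\,d\nu(t')=\frac{M_f(\lambda+R)M_f(\lambda-R)}{M_f(\lambda)^2}\le e .
\]
Hence $\int\cosh(R(t-t'))\,d\nu(t)\le e$ for some $t'$. Since $\cosh3>2e$, the interval $|t-t'|\le3/R$ carries at least half of the mass of $\nu$. Consequently,
\[
M_g(\lambda)\le\frac{12}{R}\,\Sigma(\lambda),\qquad M_y(\lambda)^2\le\frac{24}{R}\,E(2\lambda).
\]
If $K$ is large, the first inequality and Lemma~\ref{lem:flux} give $\Sigma(\lambda)\le C\lambda^{3/2}M_y(\lambda)$, with $C$ independent of $K$. Then
\[
\int_Je^{2\lambda t}|gy|\,dt\le\Sigma(\lambda)M_y(\lambda)\le C\lambda^{3/2}M_y(\lambda)^2\le\frac{24\,C}{K}\,\lambda E(2\lambda),
\]
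and it suffices to take $K\ge12C/\varepsilon$.
\end{proof}

\begin{prop}\label{prop:P}
Assume that $\kappa\neq0$, $\rho>1$ and $\cP(\rho)=\infty$. If $\tau$ is small enough, then $y\equiv0$ in $J$.
\end{prop}

\begin{proof}
Suppose that $y\not\equiv0$ in $J$. For $\mu=\mu_m$, we have $\mu a=2\pi m$ and $\mu b=2\pi m\rho$. Hence $|D(\mu,y)|\le C(\mu|y|+\dZ{m\rho})$ and, where $\mu|y|\le\sqrt{d_l}$,
\[
\kappa^{-1}F_\mu=d_l\,\mu\Big(1-\cos\frac{\mu y}{\sqrt{d_l}}\Big)+\kappa^{-1}gD(\mu,y)\ge\tfrac14\mu^3y^2-C\mu|gy|-C\dZ{m\rho}.
\]
We apply Lemma~\ref{lem:stop}, and then Lemma~\ref{lem:good} with a small $\varepsilon$ to absorb the term with $|gy|$. This gives $\mu^3E(\mu^2)\le C\dZ{m\rho}$ for all large $m\notin\mathcal E$. Since $E(\mu^2)\ge e^{-\mu^2}E(0)$, we deduce that $\dZ{m\rho}\ge e^{-c_0m^2}$ for all large $m\notin\mathcal E$, where $c_0:=4\pi^2/a^2$. Thus
\begin{equation}\label{harm}
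\sum_{m\,:\ \dZ{m\rho}<e^{-c_0m^2}}\frac1m<\infty .
\end{equation}

If $\rho$ is rational, this sum contains all the multiples of its denominator, which is absurd. Let $\rho$ be irrational, and let $m$ be a multiple of $q_n$ with $(c_0+1)m^2\le\log q_{n+1}$. Then $q_n\le m<q_{n+1}$ and $\dZ{m\rho}<m/q_{n+1}<e^{-c_0m^2}$. Since $\sum_{1\le j\le x}1/j\ge\log^+x$, \eqref{harm} implies
\[
\sum_{n\ge2}\frac1{q_n}\log^+\frac{\sqrt{\log q_{n+1}}}{\sqrt{c_0+1}\;q_n}<\infty .
\]
By \eqref{cf}, we also have $\sum(1+\log q_n)/q_n<\infty$. Hence $\cP(\rho)<\infty$, a contradiction.
\end{proof}

\subsection{End of the proofs}\label{sec:end}

\begin{proof}[Proof of Theorems~\ref{thm1}(ii) and \ref{thm2}(ii)]
In Theorem~\ref{thm2}(ii), we can assume that $\rho>1$. Indeed, the change $x\mapsto L-x$, $(u,v)\mapsto(-v,-u)$ preserves the form of \eqref{stefan} and replaces $(d_l,d_r,\kappa,\rho)$ by $(d_r,d_l,1/\kappa,1/\rho)$. Up to a shift of the index, the denominators of $1/\rho$ are the $p_n\sim\rho q_n$, so $\cP(1/\rho)=\infty$.

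Let $t_*$ be as in Section~\ref{sec:identity}. By Proposition~\ref{prop:B} or~\ref{prop:P}, $y\equiv0$ in $J$ for some $\tau>0$. Let us show that $g$ and $w$ also vanish there. By \eqref{identity},
\[
D(z,0)\,G(z)=-W_z(-\tau),\qquad\text{where }\ G(z):=\int_Je^{z^2(t+\tau)}g(t)\,dt .
\]
Let $b_*:=\max(a,b)$. We have $|W_z(-\tau)|\le Ce^{b_*|\operatorname{Im}z|}$. Since $a\ne b$ or $\kappa=1$, we also have $|D(z,0)|\ge c\,e^{b_*|\operatorname{Im}z|}$ when $|\operatorname{Im}z|$ is large. Thus the entire function $G$ is bounded outside a horizontal strip. It has order at most $2$, so it is bounded in the strip too, by the Phragm\'en--Lindel\"of principle. Hence $G$ is constant. It tends to $0$ along the imaginary axis, so $G\equiv0$ and $g=0$ a.e.\ in $J$. Now \eqref{identity} shows that $W_z=0$ in $J$ for all $z$, that is, $w=0$ for $t\in J$.

We return to the original time variable and assume \eqref{target}. Let $t_*$ be the infimum of the times $t\in[0,T]$ such that $y$ and $w$ vanish in $[t,T]$ and $g=0$ a.e.\ there. By continuity, $t_*$ has the same property. By what precedes, $t_*=0$. Hence $\ell\equiv\ell_T$, and both $u$ and $v$ have zero Cauchy data on $x=\ell_T$. Their extensions by zero across this line solve the heat equation, so they are analytic in $x$ and vanish identically.
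\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) follows from Section~\ref{sec:far} and Theorem~\ref{thm1}(ii). For (b), choose finitely many partial quotients of $\rho$ freely and define the following ones by
\[
q_{n+1}=\big\lceil e^{q_n^2/n}\big\rceil\,q_n+q_{n-1}.
\]
The numbers obtained in this way are dense in $(0,\infty)$ and satisfy $q_n^{-2}\log q_{n+1}\sim1/n$. Both Remark~\ref{rmk:linear} and Theorem~\ref{thm1}(ii) apply to them.
\end{proof}

\section{Additional comments}\label{sec:comments}

\subsection{Distributed controls}

The same conditions govern the system with distributed controls considered in \cite{AFLS}, when one control is a rescaled mirror image of the other. Let $\omega\subset\subset(0,\min(a,b))$ be a nonempty open interval and let $h\in L^2(\omega\times(0,T))$, extended by zero. In \eqref{stefan}, we take $k=0$ and replace the first two equations by
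\begin{equation}\label{distr}
u_t-d_lu_{xx}=\frac1{d_l}\,h\Big(\frac x{\sqrt{d_l}},t\Big),\qquad
v_t-d_rv_{xx}=\frac\kappa{d_r}\,h\Big(\frac{L-x}{\sqrt{d_r}},t\Big).
\end{equation}
As in \cite{AFLS}, we consider solutions whose interface stays strictly between the closures of the two control regions.

\begin{thm}\label{thm3}
Under the assumptions of Theorem~\ref{thm1}(i) or \ref{thm2}(i), system \eqref{distr} can be driven to \eqref{target}, with $\|h\|_{L^2}\le C\Pi_0$, whenever $\Pi_0$ is small enough. Under the assumptions of Theorem~\ref{thm1}(ii) or \ref{thm2}(ii), every strong solution that satisfies \eqref{target} has $\ell\equiv\ell_T$ in $[0,T]$.
\end{thm}

\begin{proof}
In \eqref{modes}, $k$ is replaced by $\int_\omega h\,e_\lambda\,ds$, where $e_\lambda(s):=\sin(\sqrt\lambda s)/\sqrt\lambda$ and $e_0(s):=s$. We take
\[
h(s,t):=-\sum_{\lambda\in\Lambda}c_\lambda\,k_\lambda(t)\,\frac{e_\lambda(s)}{\|e_\lambda\|_{L^2(\omega)}^2}.
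\]
Since $\|e_\lambda\|_{L^2(\omega)}^{-1}\le C(1+\sqrt\lambda)$, \eqref{block} gives $\|e^\phi h\|_{L^2}\le C\Pi$. Steps 2 and 3 of Proposition~\ref{prop:source} apply with $V=U$, the control terms being included in $G$. The change of variables of Section~\ref{sec:reform} moves the control regions, so we modify it. We use $x=\xi+y(t)\tilde\psi(\xi)$, where $\tilde\psi$ is smooth, equals $1$ near $\ell_T$ and is supported strictly between the two regions. The control terms are then unchanged. In $N$, the function $\psi$ is replaced by $\tilde\psi$, and the term $-d\,y\tilde\psi''(1+y\tilde\psi')^{-3}U_\xi$ is added to the first component. Thus \eqref{quad} still holds, and the fixed-point argument is the same.

For the second assertion, the two sources cancel in $w$, so \eqref{identity} is unchanged. The proof of Lemma~\ref{lem:reg} only involves a neighborhood of the interface. Hence Section~\ref{sec:negative} applies, up to the conclusion $\ell\equiv\ell_T$.
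\end{proof}

\subsection{A lower bound for the control time}

For fixed $T$, the smallness assumption in Theorem~\ref{thm1}(i) cannot be dropped. Let $\kappa=1$, $d_l=d_r=d$ and $z=2\pi\sqrt d/L$. Then $z(A+B)=2\pi$, so $D(z,y)\equiv0$ and $|F_z|\le2dz$. Let $\theta_0$ be the initial temperature in $(0,L)$. Integrating \eqref{identity}, we see that \eqref{target} implies
\[
T\ge\frac{L^2}{4\pi^2d}\,\log\left(1+\frac12\left|\frac{2\pi}L\int_0^L\theta_0\sin\frac{2\pi x}L\,dx+\cos\frac{2\pi\ell_T}L-\cos\frac{2\pi\ell_0}L\right|\right),
\]
however large the control is.

\subsection{Open questions}\label{sec:open}

For $\kappa\ne1$, Theorem~\ref{thm2} does not decide the positions with $\cB(\rho)=\infty$ and $\cP(\rho)<\infty$. It also leaves out $\rho=1$ in the negative part and $\gamma=0$ in the positive part. At the frequencies excluded in Lemma~\ref{lem:good}, the term $gD(\mu,y)$ might compensate the latent heat. It would be interesting to know whether $\cP(\rho)<\infty$ is the exact condition for some values of $\kappa$. Finally, solutions in which a phase disappears have not been considered here.

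\end{document}
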